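# The Exchange Property and Level Sets of Integral Functionals

Claude

*Autonomous unpublished manuscript*

Let $\mu$ be an atomless, complete, $\sigma$-finite measure, $E$ a separable Banach space, and $C$ a closed subset of $L_p(\Omega,E)$, where $p=0$ or $1\le p<\infty$. We show that $C$ has the form $\{x:\int f(\omega,x(\omega))\,d\mu\le0\}$, with $f$ a normal integrand, if and only if it has the following property: whenever two elements of $C$ exchange their values on a measurable set, at least one of the two new functions lies in $C$. No convexity or monotonicity is assumed. Over such measures, we deduce a Kuhn-Tucker rule for these sets, a four-point characterization of Musielak-Orlicz (Luxemburg) norms among norms with a Fatou-type property, and an integral representation of lower semicontinuous total preorders satisfying the sure-thing principle.

*Keywords:* Level sets, integral functionals, decomposable sets, multipliers, Musielak-Orlicz spaces, sure-thing principle, Ramsey's theorem

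*2020 Mathematics Subject Classification:* 46E30, 28B20, 49K27, 91B06

## 1. Introduction

Over an atomless measure, a constraint $I_f(x)=\int f(\omega,x(\omega))\,d\mu\le0$ behaves like a convex one, whatever the integrand. A. Bourass and E. Giner [2] prove, under a Slater condition, that it admits Kuhn-Tucker multipliers, and that an inclusion between level sets amounts to a growth condition between integrands. These statements start from the integrand, whereas a minimization problem sees only its feasible set. We consider the inverse problem: which sets of functions are level sets of integral functionals?

Write $x_Ay$ for the function equal to $x$ on $A$ and to $y$ elsewhere. Since $I_f(x_Ay)+I_f(y_Ax)=I_f(x)+I_f(y)$, every level set $C$ has the *exchange property*
$$(E)\qquad x\in C,\ y\in C\quad\Longrightarrow\quad x_Ay\in C\ \text{ or }\ y_Ax\in C,\qquad\text{for every measurable }A.$$
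Our main result, Theorem 4.1, is that for a closed set over an atomless measure this condition is also sufficient.

The representation theorems of F. Hiai [9] and of G. Buttazzo and G. Dal Maso [3] start from a numerical functional which is already additive. G. Debreu [5], K. Vind [17], and P. Wakker and H. Zank [18] derive additivity from a whole continuous preorder. The closest results known to us are those of S. Grant, A. Kajii and B. Polak [8] and of E. Einy and A. Neyman [6], [7]. The former obtain an implicit additive representation of continuous monotone preferences from a condition related to $(E)$, imposed at every level. The latter use completeness of the desirability relation, a form of $(E)$, to represent certain games by atomless measures; this concerns two-valued functions $x$. Here only one set is given. It may have empty interior, and its integrand may be discontinuous and take the value $+\infty$.

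In section 2 we work on finite products, where $(E)$ is known to be insufficient [16]. Using Ramsey's theorem, we show that it nevertheless controls exchanges among many elements, up to a small proportion of the coordinates.

In section 3 the measure is atomless. The error then disappears, and a separation argument gives a finitely additive functional.

In section 4 we show that this functional is countably additive, and we construct the integrand.

In section 5 we combine the theorem with [2] to obtain multipliers and, for non decomposable sets, uniqueness of the integrand up to an affine change. We then characterize Luxemburg norms, and the preorders defined by integral functionals, under the corresponding closedness assumptions.

## 2. Exchange sets and trades

In this section $\Omega$ is a finite set with $n$ elements, $S$ is any set, and $X=S^\Omega$.

**Definition 2.1.** A subset $C$ of $X$ satisfying $(E)$ is an *exchange set*. Two $k$-tuples $(x_j)$ and $(y_j)$ of elements of $X$ form a *trade* if, for each $\omega$, there is a permutation $\pi_\omega$ such that $y_j(\omega)=x_{\pi_\omega(j)}(\omega)$ for all $j$.

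The word trade is taken from [16]. If $A_0,\dots,A_N$ is a partition of $\Omega$, then the $(N+1)$-tuples
$$(z,y,\dots,y)\quad\text{and}\quad(z_{A_0}y,\dots,z_{A_N}y)$$
form a trade. We call the passage from the first to the second *diluting $z$ in $N$ copies of $y$*.

Given $C$, we say that replacing $u$ by $v$ on $A$ is *safe* if $u_Az\in C$ implies $v_Az\in C$ for every $z\in X$.

**Lemma 2.2.** *Let $C$ be an exchange set. For all $u,v,A$, either replacing $u$ by $v$ on $A$ is safe, or replacing $v$ by $u$ on $A$ is safe.*

**Proof.** Otherwise there are $z,z'$ such that $x=u_Az$ and $y=v_Az'$ are in $C$, while $y_Ax=v_Az$ and $x_Ay=u_Az'$ are not. ∎

For non empty $C$, let $d(y)$ be the least number of coordinates of $y$ which must be changed to reach $C$.

**Theorem 2.3.** *Let $k$ be a power of $2$ and $\delta>0$. There is a constant $K$, depending only on $k$ and $\delta$, with the following property. If $C$ is an exchange set, $x_1,\dots,x_k\in C$, and $(x_j),(y_j)$ form a trade, then*
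$$\min_j d(y_j)\le\delta n+K.$$

**Proof.** We first show how to mix $k$ elements into one.

**Lemma 2.4.** *Let $z_1,\dots,z_k\in X$ and $\alpha:\Omega\to\{1,\dots,k\}$. For a permutation $\sigma$, set $z^\sigma(\omega)=z_{\sigma(\alpha(\omega))}(\omega)$.*

(i) *If all the $z_j$ are in $C$, then some $z^\sigma$ is in $C$.*

(ii) *In all cases, some $z^\sigma$ satisfies $d(z^\sigma)\ge k^{-1}\min_jd(z_j)$.*

**Proof of 2.4.** For all $u,v,A$ we have
$$\min\{d(u),d(v)\}\le d(u_Av)+d(v_Au).\tag{1}$$
Indeed, let $c,c'\in C$ be nearest to $u_Av$ and $v_Au$. The right hand side bounds both the distance from $u$ to $c_Ac'$ and the distance from $v$ to $c'_Ac$. One of $c_Ac'$, $c'_Ac$ is in $C$.

The lemma is trivial for $k=1$. Let $k=2h$ and $A=\{\alpha\le h\}$. Let $\bar\alpha$ equal $\alpha$ on $A$ and $\alpha-h$ elsewhere. The induction hypothesis, used with $\bar\alpha$, gives an element $u$ from $z_1,\dots,z_h$ and an element $v$ from $z_{h+1},\dots,z_k$. Both $u_Av$ and $v_Au$ have the form $z^\sigma$. Now (i) follows from $(E)$, and (ii) from (1). ∎

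**End of the proof of Theorem 2.3.** Fix an integer $m\ge k/\delta$ and a total order on $\Omega$. For $\omega<\omega'$, define the *colour* of $\{\omega,\omega'\}$ as the set of ordered pairs $(i,j)$ for which the replacement
$$(x_i(\omega),x_j(\omega'))\longrightarrow(x_j(\omega),x_i(\omega'))\tag{2}$$
on $\{\omega,\omega'\}$ is safe. By 2.2, for all $i,j$ each colour contains $(i,j)$ or $(j,i)$.

Call *block* a set of $mk^2$ points on which $\pi_\omega$ is constant and all of whose pairs have the same colour. There are $k!$ permutations and at most $2^{k^2}$ colours. By Ramsey's theorem [14], there is $R=R(k,m)$ such that every set of $R$ points contains a block. Removing blocks one at a time, we divide $\Omega$ into blocks and fewer than $R$ remaining points.

Cut each block into $m$ consecutive segments of $k^2$ points. Label the points of each segment bijectively by the pairs $(\alpha,\beta)\in\{1,\dots,k\}^2$, and label the remaining points arbitrarily. By 2.4 there are permutations $\sigma,\sigma'$ such that
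$$x(\omega)=x_{\sigma(\alpha(\omega))}(\omega),\qquad y(\omega)=y_{\sigma'(\beta(\omega))}(\omega)$$
satisfy $x\in C$ and $d(y)\ge k^{-1}\min_jd(y_j)$.

Consider a block, with permutation $\pi$. Say that its point $\omega$ has *type* $(i,j)$ if $i=\sigma(\alpha(\omega))$ and $j=\pi(\sigma'(\beta(\omega)))$. In that case $x(\omega)=x_i(\omega)$ and $y(\omega)=x_j(\omega)$. Every type occurs exactly once in every segment.

Order each set $\{i,j\}$ with $i\ne j$ so that $(i,j)$ belongs to the colour of the block. For $1\le t<m$, match the point $\omega$ of type $(i,j)$ in segment $t$ with the point $\omega'$ of type $(j,i)$ in segment $t+1$. Replacing $x$ by $y$ on $\{\omega,\omega'\}$ is exactly (2), so it is safe.

The matched pairs are disjoint. Starting from $x$, we can therefore perform all these replacements, in all the blocks, without leaving $C$. The resulting element agrees with $y$ except at no more than $k^2$ points of each block and at the remaining points. Hence $d(y)\le n/m+R$, and we may take $K=kR$. ∎

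**Example 2.5.** The error in 2.3 cannot be removed. Let $n=3$ and $S=\{0,1,2\}$. Let $C$ consist of the triples with sum at most $2$, together with $(0,1,2),(1,2,0),(2,0,1)$.

If $x,y,A$ violated $(E)$, the four triples involved would all have sum $3$. Either $A$ or its complement would be a single point, and $x,y$ would agree there. This gives $\{x_Ay,y_Ax\}=\{x,y\}$, a contradiction. So $C$ is an exchange set.

However, the three listed triples form a trade with $(0,2,1),(1,0,2),(2,1,0)$, none of which is in $C$. Thus $C$ is not a level set of any sum $\sum_\omega f(\omega,x(\omega))$.

For a fixed finite $S$, this phenomenon disappears asymptotically. The next result is not needed in the sequel.

**Corollary 2.6.** *Let $S$ be finite and $\varepsilon>0$. If $n\ge n_0(|S|,\varepsilon)$, then for every non empty exchange set $C$ there is $f:\Omega\times S\to\mathbb R$ such that*
$$C\subset\Big\{x:\sum_\omega f(\omega,x(\omega))\le0\Big\}\subset\{x:d(x)\le\varepsilon n\}.$$

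**Proof.** Identify $x$ with the indicator of its graph in $\mathbb R^{\Omega\times S}$, and put $U=\{d>\varepsilon n\}$. If $U$ is empty, take $f=0$. If $C$ and $U$ have disjoint convex hulls, separation gives $f$.

Otherwise there are random elements of $C$ and of $U$ having the same distribution at each coordinate. Choose powers of two $N\ge8/\varepsilon$ and $k$ such that $2|S|\sqrt k/\varepsilon\le k/(N+1)$. Draw independently $x_1,\dots,x_k\in C$ and $y_1,\dots,y_k\in U$. For each $(\omega,s)$, the difference between the numbers of occurrences of $s$ in $(x_j(\omega))$ and in $(y_j(\omega))$ has mean zero and variance at most $k$. So for some draw, changing at most $n|S|\sqrt k$ entries of the $y_j$ gives a trade $(x_j),(y'_j)$.

Call $j$ bad if more than $\varepsilon n/2$ entries of $y_j$ were changed, and good otherwise. At most $k/(N+1)$ indices are bad. Repeat every term of the trade $N$ times. We can assign a different good index $j$ to each copy of a bad term. Dilute that copy in the $N$ copies of $y'_j$, using sets of at most $n/N+1$ points.

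We obtain a trade of length $Nk$ whose first tuple lies in $C$, while $d\ge3\varepsilon n/8-1$ on the second. Theorem 2.3 with $\delta=\varepsilon/4$ then bounds $n$ in terms of $|S|$ and $\varepsilon$. ∎

## 3. On the separation of an exchange set from its complement

From now on $(\Omega,\tau,\mu)$ is a complete, $\sigma$-finite, atomless measure space with $\mu\neq0$, and $P$ is a probability equivalent to $\mu$. Let $(E,|\cdot|)$ be a separable Banach space. Fix an order ideal $\mathcal L$ of $L_0(\Omega,\mathbb R)$, that is, a solid vector subspace, containing a strictly positive function $\rho$. Set
$$X=\{x\in L_0(\Omega,E):|x|\in\mathcal L\}.$$

A subset $C$ of $X$ is called *closed* if it contains the limit of every sequence $x_n\in C$ which converges a.e. and satisfies $\sup_n|x_n|\in\mathcal L$. By passing to subsequences, one may replace a.e. convergence by convergence in probability.

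For $\mathcal L=L_p$, $1\le p<\infty$, this is closedness in norm. For $\mathcal L=L_0$ it is closedness in probability. For $\mathcal L=L_\infty$ it is closedness under bounded a.e. convergence.

Exchange sets, trades and dilution are defined as before, with measurable sets and a.e. equalities. A set is *decomposable* if it contains $x_Ay$ whenever it contains $x$ and $y$. We write $\operatorname{dec}F$ for the set of all $\sum1_{A_i}x_i$, where $(A_i)$ is a finite measurable partition and $x_i\in F$.

We shall use Lyapunov's theorem: an atomless measure with values in $\mathbb R^n$ has convex range. In particular, a set can be cut into any finite number of parts on which such a measure takes equal values.

**Lemma 3.1.** *Let $C$ be closed, $y\in X\setminus C$, and $F\subset X$ finite. There is $\eta>0$ such that $z_Ay\notin C$ whenever $z\in\operatorname{dec}F$ and $P(A)\le\eta$.*

**Proof.** Otherwise, take counterexamples with $P(A_n)\le2^{-n}$. They converge a.e. to $y$ and are dominated by $|y|+\sum_{x\in F}|x|$. ∎

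**Theorem 3.2.** *Let $C$ be a closed exchange set. If $x_1,\dots,x_k\in C$ and $(x_j),(y_j)$ form a trade, then some $y_j$ is in $C$.*

**Proof.** Suppose that no $y_j$ is in $C$. We first reduce to the case where $k$ is a power of two. By 3.1, for $N$ large, diluting $x_1$ in $N$ copies of any $y_j$ along sets of equal probability gives only elements outside $C$. Write a large power of two as $qk+l$, with $q\ge N$ and $0\le l<k$. Repeat both tuples $q$ times and append $l$ copies of $x_1$ to each. In the second tuple, dilute the $j$-th appended term in $N$ copies of $y_j$. This gives a trade of the required length, with the first tuple in $C$ and the second outside $C$.

Assume now that $k$ is a power of two. Divide $\Omega$ into at most $k!$ measurable cells, on each of which $y_j=x_{\pi(j)}$ for a fixed permutation $\pi$. Given $n$, cut the cells into pieces of probability at most $1/n$, using at most $n+k!$ pieces in all. Let $\mathcal I$ be the set of pieces, and define
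$$J:\{1,\dots,k\}^{\mathcal I}\to X,\qquad J(s)=\sum_{B\in\mathcal I}1_B\,x_{s(B)}.$$

Then $J^{-1}(C)$ is an exchange set containing the $k$ constant maps. These form a trade with the maps $B\mapsto\pi_B(j)$, whose images under $J$ are the $y_j$. By 2.3, some $y_j$ agrees with an element of $C\cap\operatorname{dec}\{x_1,\dots,x_k\}$ outside a set of probability at most $(\delta(n+k!)+K)/n$. Taking $\delta$ small and then $n$ large contradicts 3.1. ∎

On a finite set, it is classical that a condition on all trades gives an additive representation by separation [15], [16]. In our setting, closedness supplies the order unit which makes separation possible.

**Proposition 3.3.** *Let $C$ be a closed exchange set which is not decomposable, and let $D=\operatorname{dec}C$. There is $\ell:D\to\mathbb R$ such that*

(i) *$\sum\ell(x_j)=\sum\ell(y_j)$ for every trade in $D$;*

(ii) *$C=\{x\in D:\ell(x)\le0\}$;*

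(iii) *$\ell(\bar x)<0$ for some $\bar x\in C$.*

**Proof.** Put $U=D\setminus C$, which is non empty. For $z\in D$, let $\delta_z$ be the class, modulo null sets, of the map sending $\omega$ to the Dirac mass at $z(\omega)$. A trade is exactly a relation $\sum\delta_{x_j}=\sum\delta_{y_j}$.

Let $V$ be the $\mathbb Q$-vector space spanned by the differences $\delta_z-\delta_{z'}$, with $z,z'\in D$. Let $\Gamma\subset V$ be the set of non empty combinations, with positive rational coefficients, of the elements $\delta_y-\delta_x$, $y\in U$, $x\in C$. Clearing denominators and using 3.2, we get $0\notin\Gamma$. Order $V$ by the cone $\Gamma\cup\{0\}$.

We claim that each generator $e=\delta_y-\delta_x$ is an order unit, meaning that every element of $V$ lies between two multiples of $e$. Let $z\in D$. By 3.1 we can dilute $z$ in $N$ copies of $y$ and obtain elements of $U$. Hence $\delta_z+N\delta_y-(N+1)\delta_x\in\Gamma$, which gives
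$$\delta_z-\delta_y\ge-(N+1)e.\tag{3}$$
Next write $z=\sum_{i\in\mathbb Z/m}1_{A_i}x_i$ with $x_i\in C$, and put $z_j=\sum_i1_{A_i}x_{i+j}$. Then $z_0=z$, and $(x_j),(z_j)$ form a trade. Therefore
$$\sum_j(\delta_{z_j}-\delta_y)=\sum_j(\delta_{x_j}-\delta_y)\le0.$$
Applying (3) to the $z_j$ with $j\neq0$ bounds $\delta_z-\delta_y$ above by a multiple of $e$. The claim follows, since these differences span $V$.

Fix a generator $e_0=\delta_{y_0}-\delta_{x_0}$. The function $q(v)=\inf\{t\in\mathbb Q:v\le te_0\}$ is finite and sublinear over $\mathbb Q$, and $q(\pm e_0)=\pm1$. The Hahn-Banach theorem, which holds for real valued $\mathbb Q$-linear maps, gives such a map $L\le q$. It is non negative on $\Gamma$, and $L(e_0)=1$. Since every generator is an order unit, $L$ is strictly positive on every generator. Set
$$\ell(z)=L(\delta_z-\delta_{x_0})-\sup_{x\in C}L(\delta_x-\delta_{x_0}).$$
The supremum lies in $[0,1]$. Assertion (i) holds, $\ell\le0$ on $C$, and $\ell\ge0$ on $U$.

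Let $y\in U$. Dilution gives $\ell(x_0)+N\ell(y)\ge0$ for large $N$. As $\ell(x_0)<\ell(y)$, we obtain $\ell(y)>0$. This proves (ii).

Finally, choose $x,x'\in C$ and $A$ with $x_Ax'\notin C$. By (i) and (ii), $\bar x=x'_Ax$ satisfies (iii). ∎

## 4. Characterization of the level sets of integral functionals

An *integrand* is a $\tau\otimes\mathcal B(E)$-measurable map $f:\Omega\times E\to[-\infty,+\infty]$. It is *normal* if, for a.e. $\omega$, $f(\omega,\cdot)$ is lower semicontinuous and does not take the value $-\infty$. We write $f(x)$ for $\omega\mapsto f(\omega,x(\omega))$. As in [2], we use the upper integral:
$$I_f(x)=\inf\Big\{\int w\,d\mu:\ w\in L_1,\ w\ge f(x)\Big\},\qquad I_f^{\le r}=\{x\in X:I_f(x)\le r\}.$$

We shall use three standard facts.

**(F1)** If $G\in\tau\otimes\mathcal B(E)$ has a non null projection on $\Omega$, there is $x\in X$ with $(\omega,x(\omega))\in G$ on a set of positive measure. This is the measurable selection theorem [4, III.22, III.23], followed by a truncation to $\{|x|\le n\rho\}$. The same holds for pairs of functions.

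**(F2)** A bounded finitely additive function on $\tau$ which vanishes on null sets is, uniquely, the sum of a measure with a density in $L_1$ and a finitely additive function carried by sets of arbitrarily small probability [20].

**(F3)** If $H$ is a separable Banach space, a non empty set $Z\subset L_0(\Omega,H)$ contains a sequence $(z_i)$ such that every $z\in Z$ satisfies $z(\omega)\in\overline{\{z_i(\omega):i\ge1\}}$ a.e. (compare [10]).

To see (F3), let $(a_j)$ be dense in $H$. Each essential infimum of $\{|z-a_j|:z\in Z\}$ is the infimum of a countable subfamily [13, II.4]. Let $(z_i)$ enumerate the union of these subfamilies. Then $\inf_i|z_i-a_j|\le|z-a_j|$ a.e. for all $j$, and we let $a_j$ approach $z(\omega)$.

**Theorem 4.1.** *For a closed subset $C$ of $X$, the following assertions are equivalent.*

(i) *$C$ is an exchange set.*

(ii) *There is a normal integrand $f$ such that $C=I_f^{\le0}$.*

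*If they hold and $C$ is non empty, $f$ can be chosen so that $\inf_XI_f<0$ and the negative part of $f(x)$ is integrable for every $x\in X$.*

**Proof.** Assume (ii), and let $x,y\in C$. The positive parts of $f(x)$ and $f(y)$ are integrable. Hence $I_f(x_Ay)+I_f(y_Ax)=I_f(x)+I_f(y)\le0$, which gives (i). For the converse we need two lemmas.

**Lemma 4.2.** *Let $f$ be an integrand such that $C=I_f^{\le0}$ is closed and not decomposable.*

(i) *The negative part of $f(z)$ is integrable for all $z\in X$, and $f(\omega,\cdot)>-\infty$ for a.e. $\omega$.*

(ii) *There are $\bar x,y\in X$ with $I_f(\bar x)<0<I_f(y)<\infty$.*

(iii) *Let $F$ be a finite set on which $I_f$ is finite. There is $\eta>0$ such that, for all $u\in\operatorname{dec}F$ and all $A$ with $P(A)\le\eta$, some $z\in X$ satisfies $I_f(u_Az)=0$.*

**Proof of 4.2.** Choose $x,x'\in C$ and $G\in\tau$ with $y=x_Gx'\notin C$. Then $0<I_f(y)<\infty$. If the negative part of $f(z)$ were not integrable, there would be sets $B\subset\{f(z)<0\}$ of arbitrarily small probability with $I_f(z_By)=-\infty$. This contradicts 3.1. The rest of (i) follows from (F1). The element $\bar x=x'_Gx$ gives (ii).

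For small $\eta$ we have $I_f(u_A\bar x)<0<I_f(u_Ay)$ for all $u,A$ as in (iii). The map $B\mapsto I_f(u_A(\bar x_By))$ is a constant plus an atomless measure, so it takes the value $0$. ∎

**Lemma 4.3.** *Let $C,D,\ell$ be as in 3.3. There is $T:D\to L_1(\Omega,\mathbb R)$ such that*
$$T(x_Ax')=T(x)_AT(x'),\qquad \ell(x)=\int T(x)\,d\mu.\tag{4}$$

**Proof of 4.3.** Fix $y\in D\setminus C$. For $x\in D$, set $\nu_x(A)=\ell(x_Ay)-\ell(y)$. For disjoint $A,B$, the pairs $(x_Ay,x_By)$ and $(x_{A\cup B}y,y)$ form a trade. So $\nu_x$ is finitely additive, and it vanishes on null sets.

By 3.1, $\nu_x(A)>-\ell(y)$ when $P(A)$ is small. Cutting $\Omega$ into finitely many small sets shows that $\nu_x$ is bounded below. Passing to complements shows that it is bounded above.

By (F2), $\nu_x=T(x)\mu+s_x$, where $s_x$ is carried by sets of arbitrarily small probability. By uniqueness, the restrictions of $T(x)$ and $s_x$ to $A$ depend only on the restriction of $x$ to $A$. Write $\ell=\ell_1+\ell_2$, where
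$$\ell_1(x)=\ell(y)+\int T(x)\,d\mu,\qquad\ell_2(x)=s_x(\Omega).$$

Let us show that $\ell_2(x)=0$. Take $\bar x$ from 3.3(iii) and put $D_0=\operatorname{dec}\{x,\bar x,y\}$. On $D_0$, the function $\ell_2$ has a finite infimum $a$ and a finite supremum $b$. Since $\ell_2(y)=0$, it is enough to prove $a=b$. Choose sets $B_n$ carrying both $s_x$ and $s_{\bar x}$, with $P(B_n)\to0$. For $w,z\in D_0$,
$$\ell_2(w_{B_n}z)=\ell_2(w),\qquad \ell_1(w_{B_n}z)\to\ell_1(z).\tag{5}$$

If $\ell_1(z)+a<0$, choose $w\in D_0$ with $\ell_1(z)+\ell_2(w)<0$. By (5), $w_{B_n}z\in C$ for large $n$. Closedness now gives
$$z\in D_0,\quad\ell_1(z)<-a\quad\Longrightarrow\quad z\in C.\tag{6}$$
For such a $z$ and an arbitrary $w\in D_0$, implication (6) also applies to $w_{B_n}z$ when $n$ is large. In the limit we get $\ell_1(z)+\ell_2(w)\le0$, and hence $\ell_1(z)\le-b$.

Thus $\ell_1$ takes no value of $]-b,-a[$ on $D_0$. Since $\ell_1(\bar x)+a\le\ell(\bar x)<0$, we have $\ell_1(\bar x)\le-b$. By (6), $\ell_1(y)\ge-a$. But the range of
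$$A\longmapsto\ell_1(\bar x_Ay)=\ell(y)+\int_AT(\bar x)\,d\mu$$
is an interval. Hence $a=b$.

We obtain (4) by adding to every $T(x)$ one fixed function with integral $\ell(y)$. ∎

**End of the proof of Theorem 4.1.** Assume (i). If $C$ is empty, take $f=+\infty$. If $C$ is not decomposable, take $D,\ell,T$ as above. If $C$ is non empty and decomposable, take $D=C$ and $T(x)=-h$, where $h>0$ is a fixed integrable function, and define $\ell$ by (4). In both non empty cases, (4) holds, $C=\{x\in D:\ell(x)\le0\}$, and $\ell(\bar x)<0$ for some $\bar x$.

Apply (F3) to $\{(x,T(x)):x\in D\}$, and let $(x_i,t_i)$ be the resulting sequence. With $\inf\emptyset=+\infty$, define
$$f(\omega,e)=\sup_n\ \inf\{t_i(\omega):\ |x_i(\omega)-e|<1/n\}.$$
This is an integrand, lower semicontinuous in $e$. By (F3), $f(x)\le T(x)$ for $x\in D$. Therefore $C\subset I_f^{\le0}$ and $I_f(\bar x)<0$.

Conversely, let $x\in X$ satisfy $I_f(x)<0$. Choose an integrable $w>f(x)$ with $\int w\,d\mu<0$. Fix $n$. By the definition of $f$, for a.e. $\omega$ there is a least index $i=i(\omega)$ such that
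$$|x_i(\omega)-x(\omega)|<\rho(\omega)/n,\qquad t_i(\omega)<w(\omega).$$
Let $z_n$ equal $x_{i(\omega)}(\omega)$ on $\{i\le m\}$ and $x_1$ elsewhere. Then $z_n\in D$. For $m$ large enough, we have $P(i>m)<1/n$ and
$$\ell(z_n)\le\int_{\{i\le m\}}w\,d\mu+\int_{\{i>m\}}t_1\,d\mu<0.$$
So $z_n\in C$. The sequence $(z_n)$ converges to $x$ in probability and is dominated by $|x|+\rho+|x_1|$. Hence $x\in C$.

If $I_f(x)=0$, the set $\{f(\bar x)<f(x)\}$ has positive measure. It has non null subsets $A$ of arbitrarily small probability, and for these $I_f(\bar x_Ax)<0$. Thus $\bar x_Ax\in C$, and again $x\in C$.

This proves $C=I_f^{\le0}$. If $C$ is not decomposable, the remaining assertions follow from 4.2(i). If it is decomposable, they are clear, because $f(\omega,\cdot)$ equals $-h(\omega)$ on $M(\omega)=\overline{\{x_i(\omega):i\ge1\}}$ and $+\infty$ elsewhere. ∎

Example 2.5, viewed in $\mathbb R^3$, shows that the theorem can fail when $\mu$ has atoms.

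**Corollary 4.4.** *The exchange subsets of $L_0(\Omega,E)$ which are closed in probability are exactly the sets $I_f^{\le1}$, where $f$ is a non negative normal integrand.*

**Proof.** Such level sets have property $(E)$, and they are closed by Fatou's lemma.

Conversely, we may suppose $C$ non empty. Take $f$ from 4.1 and put $m(\omega)=\inf_ef(\omega,e)$. By the interchange formula [2, Corollary 3.9], the upper integral of $m$ equals $\inf I_f$, which is negative. If $C$ is decomposable, then $m=-h$ is integrable.

Otherwise take $y$ from 4.2(ii). In $L_0$ every a.e. convergent sequence is dominated, so the proof of 3.1 gives one $\eta$ valid for all $z$. Dilution then gives $I_f(z)+NI_f(y)>0$, with $N$ independent of $z$. Hence $m$ is again integrable. The integrand $(f-m)/|\int m\,d\mu|$ has the required properties. ∎

**Proposition 4.5.** *If the non empty closed exchange set $C$ is convex, the integrand constructed in 4.1 is convex in $e$ for a.e. $\omega$.*

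**Proof.** If $C$ is decomposable, (F3) shows that a.e. $M(\omega)$ contains all the midpoints $(x_i(\omega)+x_j(\omega))/2$. So $M(\omega)$ is convex.

Suppose that $C$ is not decomposable and that the conclusion fails. A lower semicontinuous midpoint convex function is convex. By (F1), there are therefore $u,v\in X$ and a non null set $B$ on which
$$f(u)<\infty,\qquad f(v)<\infty,\qquad 2f\Big(\frac{u+v}2\Big)>f(u)+f(v).$$
After shrinking $B$ and setting $u=v=\bar x$ outside it, we may assume that $f(u)$ and $f(v)$ are integrable.

Take $\eta$ from 4.2(iii) for $F=\{u,v\}$, and $A\subset B$ with $0<P(A)\le\eta$. Choose $G\subset A$ such that $\int_G(f(u)-f(v))\,d\mu=\frac12\int_A(f(u)-f(v))\,d\mu$. Then $u'=u_Gv$ and $v'=v_Gu$ satisfy $\int_Af(u')\,d\mu=\int_Af(v')\,d\mu$. So there is $z$ with $I_f(u'_Az)=I_f(v'_Az)=0$. The midpoint of these two elements of $C$ is $(\frac{u+v}2)_Az$, at which $I_f$ is positive. This contradicts the convexity of $C$. ∎

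## 5. Kuhn-Tucker conditions, Orlicz norms and preorders

We keep the assumptions of section 3. The space $X$ is decomposable and, by truncation, rich in $L_0(\Omega,E)$ in the sense of [2]. We recall the case of one constraint in Corollaries 5.6 and 5.7 of [2]. Let $f,g$ be integrands with $f>-\infty$, and let $\bar x\in X$ satisfy $-\infty<I_f(\bar x)<0$.

**(A)** If $I_g(\bar x)<\infty$ and $r=\inf\{I_g(x):-\infty<I_f(x)\le0\}$ is finite, then
$$r=\max_{\lambda\ge0}\int^{*}\inf\{g(\omega,e)+\lambda f(\omega,e):\ f(\omega,e)<\infty\}\,d\mu.\tag{7}$$

**(B)** If $I_{-g}(\bar x)<\infty$ and $I_f^{\le0}\subset I_g^{\le0}$, there are $\lambda\ge0$ and $u\in L_1$ with $\int u\,d\mu\ge0$ such that, for a.e. $\omega$, $g\le\lambda f-u$ wherever $f$ is finite.

**Corollary 5.1.** *(Multipliers for an exchange set.) Let $C$ be a closed exchange set which is not decomposable, and let $f$ be given by 4.1. Let $g$ be an integrand such that $I_g<\infty$ on $C$ and $r=\inf_CI_g$ is finite. Then (7) holds.*

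**Proof.** By 4.2, $I_f$ does not take the value $-\infty$ and is negative at some point of $C$. Apply (A). ∎

**Corollary 5.2.** *(Uniqueness of the integrand.) Suppose that $C=I_f^{\le0}=I_g^{\le0}$ is closed and not decomposable. Then there are $\lambda>0$ and $u\in L_1$ with $\int u\,d\mu=0$ such that $g(\omega,\cdot)=\lambda f(\omega,\cdot)-u(\omega)$ for a.e. $\omega$.*

**Proof.** By 4.2, (B) applies in both directions. So $f$ and $g$ are finite at the same points, and there
$$g\le\lambda f-u,\qquad f\le\lambda'g-u'.$$
Hence $(1-\lambda\lambda')f\le-(\lambda'u+u')$. Integrating along the two elements of 4.2(ii) gives $\lambda\lambda'=1$. Then $\lambda'u+u'\le0$ a.e. Since $u$ and $u'$ have non negative integrals, we obtain $\lambda'u+u'=0$ and $\int u\,d\mu=0$. The second displayed inequality now reads $g\ge\lambda f-u$. ∎

S. Kakutani [11] and H. F. Bohnenblust [1] recognize $L_p$ spaces by the behaviour of the norm on disjoint sums. For Orlicz lattices, the representation theory of W. Wnuk [19] takes an additive modular as part of the data. S. Montgomery-Smith and E. Semenov [12] characterize Orlicz spaces among rearrangement invariant spaces, up to equivalence of norms. The following characterization is isometric and involves only the norm.

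**Theorem 5.3.** *Let $\|\cdot\|$ be a norm on $X$ whose unit ball is closed in the sense of section 3. The following assertions are equivalent.*

(i) *For all $x,y\in X$ and $A\in\tau$,*
$$\min\{\|x_Ay\|,\|y_Ax\|\}\le\max\{\|x\|,\|y\|\}.$$

(ii) *There is a normal integrand $\varphi\ge0$, convex and even in $e$, with $\varphi(\omega,0)=0$, such that*
$$\|x\|=\inf\Big\{t>0:\int\varphi(\omega,x(\omega)/t)\,d\mu\le1\Big\}\qquad\text{for all }x\in X.$$

**Proof.** Assume (ii), and let $t>\max\{\|x\|,\|y\|\}$. Then $x/t$ and $y/t$ belong to the exchange set $I_\varphi^{\le1}$. So one of $x_Ay$, $y_Ax$ has norm at most $t$.

Assume (i). The unit ball $C$ is a closed convex exchange set. Let $f$ be the convex integrand given by 4.1 and 4.5, and put $g(\omega,e)=\frac12(f(\omega,e)+f(\omega,-e))$. Negative parts being integrable, we have $2I_g(x)=I_f(x)+I_f(-x)$. Since $C=-C$, it follows that $C=I_g^{\le0}$ and that $I_g$ takes a negative value.

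The even convex function $g(\omega,\cdot)$ is minimal at $0$. Hence $c=-I_g(0)$ is finite and positive. For $\varphi=(g-g(\cdot,0))/c$ we get $C=I_\varphi^{\le1}$, which is (ii). ∎

For $E=\mathbb R$, (ii) says that $\|\cdot\|$ is the restriction to $X$ of the Luxemburg norm of a Musielak-Orlicz space. The closedness assumption holds for every lattice norm such that $0\le x_n\uparrow x\in X$ implies $\|x_n\|\to\|x\|$. If the unit ball is closed in probability in $L_0$, truncation shows that $X$ is the whole Musielak-Orlicz space.

**Corollary 5.4.** *(Orlicz norms.) In 5.3, let $\Omega=[0,1[$ with Lebesgue measure, and suppose that $X$ and its norm are invariant under translations modulo $1$. Then (i) holds if and only if (ii) holds with $\varphi$ independent of $\omega$.*

**Proof.** Given $\varphi$ as in (ii), set $\bar\varphi(e)=\int_0^1\varphi(\omega,e)\,d\omega$. This function is convex, even and, by Fatou's lemma, lower semicontinuous. By Tonelli's theorem,
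$$I_{\bar\varphi}(x)=\int_0^1I_\varphi(x(\cdot+\theta))\,d\theta.$$
The function under the integral is everywhere at most $1$ if $\|x\|\le1$, and everywhere greater than $1$ otherwise. ∎

Our last result is of the type of [5], [17], [18], with continuity of the preorder replaced by semicontinuity and with no monotonicity. Its assertion (i) is Savage's sure-thing principle.

**Theorem 5.5.** *Let $\preceq$ be a total preorder on $X$ such that every set $\{x:x\preceq w\}$ is closed. The following assertions are equivalent.*

(i) *For all $u,v,A$, the validity of $u_Az\preceq v_Az$ does not depend on $z$.*

(ii) *There is a normal integrand $f$ such that $I_f$ is finite on $X$, and $u\preceq v$ if and only if $I_f(u)\le I_f(v)$.*

**Proof.** Clearly (ii) implies (i). Assume (i). Write $u\preceq_Av$ for the relation in (i), and $u\prec_Av$ for its strict form. If $u\preceq_{A_i}v$ for all the sets of a finite partition, then $u\preceq v$, as one sees by changing one set at a time. The same holds for the strict relations. If all elements are equivalent, take $f=0$. Otherwise fix $x\prec y$.

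*Choice of a level set.* By 3.1 there is a finite partition $(A_i)$ with $x\prec x_{A_i}y$ for all $i$. At least one of its sets, say $A$, satisfies $x\prec_Ay$. We also have $x\prec_{\Omega\setminus A}y$. Thus both $x_Ay$ and $y_Ax$ are strictly below $y$. Let $w$ be the greater of these two elements, and put $C=\{z:z\preceq w\}$.

The set $C$ is closed. It is not decomposable, because it contains $x_Ay$ and $y_Ax$ but not $y$. It is an exchange set, because $u\preceq_Av$ gives $u_Av\preceq v$, and $v\preceq_Au$ gives $v_Au\preceq u$. By 4.1, $C=I_f^{\le0}$ for a normal integrand $f$.

*Finiteness of $I_f$.* Let $z\in X$. We have $z_Ax\prec z_Ay$. By 3.1, $z_Ax\prec x_B(z_Ay)$ for all $B\subset A$ of sufficiently small probability. Both sides equal $z$ on $A\setminus B$. Replacing $z$ by $x$ there gives $z_Bx\prec x_Ay\preceq w$. So $z_Bx\in C$, and $f(z)$ is integrable on $B$. The same argument applies inside $\Omega\setminus A$. Finitely many such sets cover $\Omega$, so $f(z)$ is integrable.

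*Strict inequalities.* Suppose $I_f(u)<I_f(v)$. By Lyapunov's theorem, there is a partition into $N$ sets $B_i$ of probability $1/N$ with $\int_{B_i}(f(v)-f(u))\,d\mu>0$. For $N$ large, 4.2(iii) gives $z_i$ such that
$$I_f(u_{B_i}z_i)=0<I_f(v_{B_i}z_i).$$
The first of these two elements is in $C$ and the second is not. Hence $u\prec_{B_i}v$ for every $i$, and $u\prec v$.

*Equalities.* Suppose $I_f(u)=I_f(v)$. By symmetry, it suffices to prove $u\preceq v$. If $I_f(z)<I_f(u)$ for some $z$, take non null sets $B\subset\{f(z)<f(u)\}$ with probability tending to zero. The preceding step gives $z_Bu\prec v$, and closedness gives $u\preceq v$.

Otherwise $u$ and $v$ both minimize $I_f$, and so $f(u)=f(v)$ a.e. Since $I_f(y)>0\ge I_f(y_Ax)$, the integral of $f(y)-f(x)$ over $\Omega\setminus A$ is positive. Therefore $I_f(u_Ay)=I_f(v_Ay)>I_f(u_Ax)$. By the case just treated, $u\preceq_Av$. In the same way, $I_f(y)>I_f(x_Ay)$ leads to $u\preceq_{\Omega\setminus A}v$. Hence $u\preceq v$. ∎
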